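# Projected Gradient Descent Can Need Exponentially Many Random Restarts on a Nearly Round Trust Region

Claude

*Autonomous unpublished manuscript*

## Abstract

One run of projected gradient descent from the center of a Euclidean ball globally minimizes almost every quadratic. We show that no other convex body and interior starting point have this property in dimension $n\ge2$, and that restarts chosen independently of the objective need not restore it. For every $n\ge6$ we construct ellipsoids, arbitrarily close to a ball, on which any such restart scheme needs $\varepsilon^{-\Omega(n)}$ runs in the worst case to reach accuracy $\varepsilon$, as $\varepsilon\to0$. This holds for all step sizes up to the inverse smoothness constant. Conversely, $O(\varepsilon^{-n/4})$ uniformly random starts suffice on any fixed ellipsoid when the Hessian has norm at most one. The ratio of the two exponents tends to one as the dimension and the aspect ratio grow.

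## 1 Introduction

A trust region method repeatedly minimizes a quadratic model near its current point. When the variables are scaled, each step is an instance of the *ellipsoidal trust region subproblem*

$$\begin{array}{ll}\text{minimize}& f(x)=(1/2)x^TAx+b^Tx\\ \text{subject to}& x\in\mathcal E\triangleq\{x\in\mathbf R^n\mid x^TMx\le1\}.\end{array}\tag{1}$$

Here $A$ is symmetric and may be indefinite, and $I\preceq M\preceq\kappa I$. The substitution $x\mapsto M^{1/2}x$ turns $\mathcal E$ into the unit ball. It also turns projected gradient descent (PGD) on $\mathcal E$ into preconditioned PGD on the ball, with both the gradient and the projection taken in the metric $M^{-1}$. We ask how much of the global convergence theory for $M=I$ survives when $\kappa>1$.

### 1.1 Previous works

For $M=I$, Nishimura and Pathak [NP18] prove that PGD from the origin converges to the global minimizer whenever $b$ is not orthogonal to a bottom eigenvector of $A$. They also prove that the iterates never leave the boundary after reaching it. The restarts of Tao and An [TA98] are therefore unnecessary on almost every instance. The convergence result also appears in Beck and Vaisbourd [BV18] and Carmon and Duchi [CD20]. These proofs keep the iterates in a half-ball, so they also show that a uniformly random start succeeds with probability at least $1/2$. Two starts, one of them random, solve every instance almost surely [BV18]. Song, Xia and Zheng [SXZ22] show that a random start can lead to a saddle point with positive probability, and they avoid this by doubling the dimension.

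Less is known in other metrics. The problem still has at most one local minimizer that is not global [Mar94], and a non-optimal stationary point can be escaped by a step computed from the data [LPR98]. Mor, Shustin and Avron [MSA20] obtain global convergence on the sphere in general metrics by using bottom eigenvectors of $A$. We know of no earlier lower bound on the number of starts that plain PGD needs for (1).

Two ingredients of our construction have precedents. We perturb an instance of the degenerate kind for which Jiang and Li [JL19] prove an error bound with exponent $1/4$. We also use the angle between a vector and its image under the preconditioner, which Alimisis et al. [AKSV24] use to analyze eigenvalue solvers.

We prove three results.

- Each of the two properties in [NP18] characterizes the ball centered at the starting point, among convex bodies of dimension $n\ge2$ with an interior start (Theorem 2.4).
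- Let $\kappa>1$, $n\ge6$ and $0<\alpha<(1-1/\kappa)/4$. On a suitable ellipsoid, every distribution of starting points succeeds with probability at most $(C\varepsilon^\alpha)^d$ on some instance (Theorem 3.7). Here $d=n-4$ if $\kappa>2$, $d=\lfloor n/2\rfloor-2$ otherwise, and $C$ does not depend on $n$.
- If $\|A\|_{\rm op}\le1$, a uniform start succeeds with probability at least $(c\varepsilon^{1/4})^n$ for $\varepsilon\le1$, where $c$ does not depend on $n$ (Theorem 4.2).

Success means reaching a value below the optimum plus $\varepsilon$. The lower bounds allow unlimited iterations and any step sizes up to $1/\|A\|_{\rm op}$, even ones chosen with full knowledge of the instance. They concern feasible starts chosen independently of $(A,b)$, so they do not apply to the data-dependent restarts of [TA98, LPR98, MSA20].

### 1.2 Notation and classical results

We write $\beta=\|A\|_{\rm op}$, $f^\star$ for the optimal value, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_W^2=x^TWx$. Thus

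$$\|x\|\le\|x\|_M\le\|Mx\|\le\sqrt\kappa\|x\|_M.$$

The Euclidean projection $\Pi_K$ onto a closed convex set $K$ is non-expansive. For the ellipsoid, $x^+=\Pi_{\mathcal E}(\tilde x)$ satisfies

$$(I+tM)x^+=\tilde x,\qquad t\ge0,\qquad t(1-\|x^+\|_M)=0.\tag{2}$$

A feasible $x$ is *stationary*, with multiplier $z\ge0$, if $(A+zM)x=-b$ and $z(1-\|x\|_M)=0$. The global minimizers are exactly the stationary points with $A+zM\succeq0$ ([CGT00], Corollary 7.2.2, after the substitution above).

An instance is in the *easy case* if $b^Tu\ne0$ for some eigenvector $u$ belonging to the least eigenvalue of $M^{-1}A$. For $M=I$ this is the hypothesis of [NP18].

## 2 Global convergence from a single start

### 2.1 Projected gradient descent

On a compact convex set $K$, PGD generates

$$\tilde x^{(k)}=x^{(k)}-\eta_k\nabla f(x^{(k)}),\qquad x^{(k+1)}=\Pi_K(\tilde x^{(k)}).$$

Two assumptions are in force throughout.

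**Assumption 2.1.** The step sizes satisfy $0<\eta_k\le1/\beta$.

**Assumption 2.2.** The start $x^{(0)}$ lies in $K$.

When discussing a single step we write $x,\tilde x,x^+$ and $\Delta=x^+-x$, and we decorate functions of the iterate in the same way. On $\mathcal E$, the number $t$ in (2) satisfies

$$t\le\|\tilde x-x^+\|\le\|\tilde x-x\|=\eta\|\nabla f(x)\|.\tag{3}$$

The following standard estimate shows that PGD cannot jump over a region where $f$ is large.

**Lemma 2.3.** *For $\lambda\in[0,1]$ we have $f(x+\lambda\Delta)\le f(x)-\lambda\|\Delta\|^2/(2\eta)$. Consequently, if $f(x^{(k)})<\inf_{K\cap Z}f$ for a set $Z$, then the polygonal path through $x^{(k)},x^{(k+1)},\dots$ does not meet $Z$.*

*Proof.* Optimality of the projection gives $\nabla f(x)^T\Delta\le-\|\Delta\|^2/\eta$. The quadratic term in the expansion of $f(x+\lambda\Delta)$ is at most $\lambda^2\beta\|\Delta\|^2/2\le\lambda\|\Delta\|^2/(2\eta)$. □

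### 2.2 A characterization of the ball

**Theorem 2.4.** *Let $n\ge2$, and let $K\subset\mathbf R^n$ be compact and convex with $0$ in its interior. Fix $\bar\eta\in(0,1)$, and for $A\neq0$ run PGD from $0$ with constant step $\eta=\bar\eta/\beta$. The following are equivalent.*

1. *$K$ is a Euclidean ball centered at $0$.*
2. *For Lebesgue almost every $(A,b)$, $f(x^{(k)})\to\min_Kf$.*
3. *For every $(A,b)$ and $k$, $x^{(k)}\in\partial K$ implies $x^{(k+1)}\in\partial K$.*

*Proof.* That (1.) implies (2.) is [NP18, Proposition 2.7], or [CD20, Proposition 3.1].

That (1.) implies (3.) is [NP18, Corollary 3.5], and it can be checked as follows. We have $x^+=\pi\tilde x$ with $\pi\in(0,1]$, so

$$\nabla f(x^+)=\pi(I-\eta A)\nabla f(x)+(1-\pi)b.$$

By induction, in an eigenbasis of $A$ each coordinate of $\nabla f(x)$ is a nonnegative multiple of that of $b$, and each coordinate of $x$ is a nonpositive multiple. Hence $x^T\nabla f(x)\le0$ and $\|\tilde x\|\ge\|x\|$.

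For the converses, let $\phi(e)=\max_{x\in K}e^Tx$. This function is Lipschitz, and wherever it is differentiable its gradient is the unique maximizer $p$. It suffices to show that $p$ is parallel to $e$ at every such unit vector $e$. Then $\phi$ is constant on the unit sphere, which is (1.).

Assume (2.). Fix unit vectors $e,g$ with $g^Te>0$, and set

$$f_\gamma(x)=-(e^Tx)^2/2-\gamma g^Tx.$$

Choose $\rho>0$ so that $K$ contains the ball of radius $4\rho$ about $0$. Without projections, $e^Tx^{(k)}=\gamma g^Te\,((1+\bar\eta)^k-1)$, and the component orthogonal to $e$ has norm at most $k\gamma$. For small $\gamma>0$, the iterates therefore reach $e^Tx^{(k)}\ge\rho$ at some $k=O(\log(1/\gamma))$ without leaving that ball. At this index,

$$e^Tx^{(k)}>0,\qquad f_\gamma(x^{(k)})\le-\rho^2/2+O(\gamma)<\min_{K\cap e^\perp}f_\gamma .$$

The strict inequalities persist for all nearby data $(A,b)$. For such data, Lemma 2.3 keeps all later iterates in $\{e^Tx>0\}$. By (2.) and continuity, $f_\gamma$ has a global minimizer $x_\gamma$ with $e^Tx_\gamma\ge0$.

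Letting $\gamma\to0$ gives $\phi(e)\ge\phi(-e)$. Since $e$ was arbitrary, $K=-K$. Now $f_\gamma(x_\gamma)\le f_\gamma(-x_\gamma)$ gives $g^Tx_\gamma\ge0$. If the maximizer $p$ is unique, then $x_\gamma\to p$. Thus $g^Tp\ge0$ whenever $g^Te>0$, so $p$ is parallel to $e$.

Assume (3.). Take $\bar x$ in the interior of $K$, $A=ee^T+\lambda I$ with $\lambda>0$, and $b=-A\bar x$. The PGD map is a contraction with fixed point $\bar x$. By (3.), no iterate lies on the boundary, so no projection is active and

$$x^{(k)}=(I-(I-\eta A)^k)\bar x\in K.$$

Let $\lambda\to0$, then $k\to\infty$, then $\bar x\to p$. This gives $\phi(e)e\in K$, and hence $p=\phi(e)e$. □

## 3 Lower bounds on the number of restarts

The objective $f_\gamma$ misleads PGD when it starts near the center. We now make a planar component of the iterate nearly vanish for most starts, and then apply the same trap in that plane.

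For an instance of (1), define the set of successful starts

$$\mathcal X_\varepsilon(f)\triangleq\{x^{(0)}\in\mathcal E\mid f(x^{(k)})<f^\star+\varepsilon\text{ for some }k\text{ and some steps obeying Assumption 2.1}\}.$$

### 3.1 The instance

Let $n\ge3$ and write $x=(v,y)\in\mathbf R^{n-2}\times\mathbf R^2$. Suppose that $M=\mathbf{diag}(N,Q)$, where $Q=\mathbf{diag}(m,m')$ and $m<m'$. The vector $e=(1,1)/\sqrt2$ is not an eigenvector of $Q$, so we can fix a unit vector $g$ with

$$g^Te>0>g^TQ^{-1}e.$$

Put $\rho=(12\kappa)^{-1/2}$, $L_0=2\log(8/\rho^2)$, $L=9\kappa+L_0+1$ and $r_0=\rho/(2\kappa)$. Then fix $\gamma,\delta>0$ with

$$\gamma<\frac{\rho^2}{12},\qquad \gamma\Big(1+2\log\frac2{\gamma g^Te}\Big)\le\rho,\qquad \sqrt\delta\le\min\Big\{\frac1{6L},\frac{\gamma g^Te}2\Big\}.\tag{4}$$

In particular $\delta\le1/(336\kappa)$. These constants depend only on $\kappa$ and $Q$.

The instance has two parameters: a scale $r\in(0,r_0]$ and a vector $w$ with $w^TN^{-1}w=1$. Set

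$$p=N^{-1}w,\quad a=1-r^2,\quad \bar v=ap,\quad P=\frac{ww^T}{\|w\|^2},\quad H=P+r^2(I-P).$$

Note that $w^Tp=\|p\|_N=1$ and $1\le\|w\|^2\le\kappa$. Up to an additive constant, the objective is

$$f(v,y)=\tfrac12\|v-\bar v\|_H^2-\delta r^2\Big(\tfrac12(e^Ty)^2+\gamma r\,g^Ty\Big).\tag{5}$$

It has $\beta=1$ and $\|b\|\le1$. The only negative eigenvalue of $M^{-1}A$ has eigenvector $(0,Q^{-1}e)$, which is not orthogonal to $b$. So (5) is in the easy case, and a single run from the origin would solve it after the substitution $x\mapsto M^{1/2}x$.

We will track the quantities

$$s=w^Tv,\qquad \xi=e^Ty,\qquad G=\|v-\bar v\|_H^2,\qquad D=\|v-\bar v\|^2+\|y\|^2 .$$

On $\mathcal E$ we have $s\le1$ and $D\le\|x-(\bar v,0)\|_M^2\le1-2as+a^2$. Hence

$$D\le2r^2+2|s-a|,\qquad G\ge(s-a)^2/\kappa,\qquad G\ge r^2\|v-\bar v\|^2,\tag{6}$$

where the last two bounds follow from the definition of $H$.

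Call a pair $(\zeta,\theta)$ *admissible* if $\zeta$ is a unit vector, $\zeta^Tw=0$, and $N\zeta=\theta\zeta+\sigma w$ for some $\sigma\ge0$. Then $\theta=\zeta^TN\zeta\ge1$. Geometrically, $(\zeta,0)$ is a principal direction of $\partial\mathcal E$ at $(p,0)$.

### 3.2 Behavior of the iterates

The iterates pass through three phases. First they are pushed into a cap of width about $r$ around $(p,0)$. The projections along the way shrink $y$ faster than they shrink an admissible direction with $\theta<m$. Next $v$ settles near $\bar v$, and the constraint becomes inactive. Finally $y$ grows in the direction $e$, although the minimizer has $e^Ty<0$.

Lemmas 3.1–3.4 concern the objective (5), with steps satisfying $\sum_k\eta_k=\infty$. We write $T_k=\sum_{j<k}\eta_j$ and $h=\eta\delta r^2$.

**Lemma 3.1.** *Every step satisfies*

$$D^+\le D-\eta G+6h(D+r^2),\qquad \|y^+\|\le\frac{(1+h)\|y\|+hr}{1+tm}.$$

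*Proof.* The gradient step is

$$\tilde v-\bar v=(I-\eta H)(v-\bar v),\qquad \tilde s-a=(1-\eta)(s-a),\qquad \tilde y=y+h(\xi e+\gamma rg).\tag{7}$$

Since $0\preceq I-\eta H\preceq I$, we have $\|\tilde v-\bar v\|^2\le\|v-\bar v\|^2-\eta G$. Also $\|\tilde y\|\le\|y\|+h(\|y\|+r)$, so

$$\|\tilde y\|^2\le\|y\|^2+3h(\|y\|+r)^2\le\|y\|^2+6h(D+r^2).$$

Projection does not increase the distance to $(\bar v,0)\in\mathcal E$, which proves the first claim. The second follows from (2). □

**Lemma 3.2.** *Let $k_1$ be the first index with $D\le4r^2$, and let $S=\sum_{k<k_1}t_k$. Then $T_{k_1}\le9\kappa/r^2$ and $\sum_{k<k_1}t_k^2\le9$. Moreover, every admissible pair satisfies*

$$\zeta^T(v^{(0)}-p)\le3r\exp(18\kappa+\theta S).$$

*Proof.* For $k<k_1$, (6) gives $|s-a|\ge D/4$, so $G\ge D^2/(16\kappa)$. Also $6\delta r^2(D+r^2)\le2\delta D^2\le G/2$. By Lemma 3.1,

$$D^+\le D-\eta G/2\le D-\eta D^2/(32\kappa).$$

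Thus $1/D$ grows by at least $\eta/(32\kappa)$ per step, and $T_k\le8\kappa/r^2$ for all $k<k_1$. This proves the bound on $T_{k_1}$. The same display gives $\sum_{k<k_1}\eta_kG_k\le2D_0\le8$. By (3), $t^2\le\eta(G+4\delta^2r^4)$, and summing gives $\sum_{k<k_1}t_k^2\le9$.

Now let $\psi=\zeta^T(v-p)$. From $0=\zeta^TNp=\theta\zeta^Tp+\sigma$ we get $\zeta^Tp\le0$. Since $H\zeta=r^2\zeta$,

$$\tilde\psi=\psi-\eta r^2(\psi+r^2\zeta^Tp)\ge(1-\eta r^2)\psi .$$

On the other hand, (2) and $s^+\le1$ give

$$\tilde\psi=\psi^++t\,\zeta^TN(v^+-p)=(1+t\theta)\psi^++t\sigma(s^+-1)\le(1+t\theta)\psi^+ .$$

If $\psi_0\le0$ there is nothing to prove. Otherwise the last two displays yield

$$\psi_{k_1}\ge\psi_0\exp(-2r^2T_{k_1}-\theta S).$$

Since $\psi_{k_1}\le2r+r^2\le3r$, the claim follows. □

**Lemma 3.3.** *Let $c_1=\sqrt\delta\exp(-5\kappa^2)/6$, and suppose that*

$$\|y^{(0)}\|\exp(-mS)\le c_1r.\tag{8}$$

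*Then some iterate $x^{(k_2)}$ satisfies*

$$\|v-\bar v\|\le\rho r,\qquad s\le1-r^2/2,\qquad\|y\|\le\sqrt\delta\,r.\tag{9}$$

*Proof.* Let $k_2$ be the first index with $T_{k_2}-T_{k_1}\ge L_0/r^2$. Then $T_{k_2}\le L/r^2$, so $\sum_{k<k_2}h_k\le\delta L\le1$. The inequality $\log(1+u)\ge u-u^2/2$ for $u\ge0$ and Lemma 3.2 give

$$\prod_{k<k_1}(1+t_km)\ge\exp(mS-5\kappa^2).$$

Iterating the second bound of Lemma 3.1, we find for $k_1\le k\le k_2$ that

$$\|y^{(k)}\|\le3\big(\exp(5\kappa^2-mS)\|y^{(0)}\|+\delta Lr\big)\le\sqrt\delta\,r .$$

On this range (6) gives $G\ge r^2(D-\delta r^2)$. Lemma 3.1 then gives $D^+\le(1-\eta r^2/2)D+7\eta\delta r^4$, and so

$$D_k\le14\delta r^2+4r^2\exp\big(-r^2(T_k-T_{k_1})/2\big).$$

In particular $D_k\le5r^2$ throughout the range, and $D_{k_2}\le\rho^2r^2$.

It remains to bound $s$. On the same range,

$$w^TNv=a\|w\|^2+w^TN(v-\bar v)\ge a-\sqrt5\,\kappa^{3/2}r>0.$$

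By (2), the projections therefore do not increase $s$, and (7) gives $s^+-a\le(1-\eta)(s-a)$. Since $s_{k_1}-a\le r^2$, we conclude that $s_{k_2}-a\le r^2\exp(-L_0/r^2)\le r^2/2$. □

**Lemma 3.4.** *If some iterate $x^{(k_2)}$ satisfies (9), then $f(x^{(k)})\ge f^\star+c_0r^4$ for all $k$, where $c_0=\delta\gamma\rho\,|g^TQ^{-1}e|$.*

*Proof.* Run the unprojected iteration (7) from $x^{(k_2)}$. The quantity $\xi+\gamma r\,g^Te$ starts in $[\gamma r\,g^Te/2,\ 2\gamma r]$ and is multiplied by $1+h$ at each step. Hence there is a first index $k_3>k_2$ with $\xi\ge\rho r$, and $|\xi|\le2\rho r$ up to and including that index. Let $\Lambda=\sum_{k_2\le k<k_3}h_k$. From $\exp(h/2)\le1+h\le\exp(h)$ we obtain

$$1\le\log\frac{\rho}{2\gamma}\le\Lambda\le2\log\frac2{\gamma g^Te}.$$

We check that these points are feasible. By (4), the component of $y$ orthogonal to $e$ has norm at most $\sqrt\delta\,r+\gamma r\Lambda\le\rho r$. Thus $\|y\|^2\le5\rho^2r^2$. The iteration (7) also preserves the bounds $\|v-\bar v\|\le\rho r$ and $0\le s\le1-r^2/2$. Since $sp$ is the multiple of $p$ nearest to $v$ in $\|\cdot\|_N$,

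$$\|x\|_M^2=s^2+\|v-sp\|_N^2+\|y\|_Q^2\le1-r^2/2+6\kappa\rho^2r^2=1 .$$

So these points are the actual PGD iterates.

Put $T=T_{k_3}-T_{k_2}=\Lambda/(\delta r^2)$. Because $\lambda\exp(-2\lambda T)\le1/(4T)$ for $\lambda\ge0$, we have $G_{k_3}\le\rho^2r^2/(4T)\le\delta\rho^2r^4/4$. Therefore

$$f(x^{(k_3)})\le\delta r^4\big(-3\rho^2/8+\gamma\big).\tag{10}$$

Next we bound $f$ from below on the slab $Z=\{|\xi|\le\rho r/2\}$. For a feasible point let $\lambda=\max\{1,|s-a|/r^2\}$, so that $\|y\|\le2\lambda r$ by (6). If $\lambda=1$, then $G/2-\delta\gamma r^3\|y\|\ge-2\delta\gamma r^4$. If $\lambda>1$, the same expression is at least $r^4(\lambda^2/(2\kappa)-2\delta\gamma\lambda)\ge0$. Hence

$$\inf_{\mathcal E\cap Z}f\ge\delta r^4\big(-\rho^2/8-2\gamma\big).$$

This exceeds the right side of (10), since $\gamma<\rho^2/12$. By Lemma 2.3, $\xi_k>\rho r/2$ for all $k\ge k_3$.

Finally, let $(v,y)$ be feasible with $\xi>\rho r/2$, and reflect $y$ to

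$$y'=y-2\xi\,\frac{Q^{-1}e}{e^TQ^{-1}e}.$$

Then $\|y'\|_Q=\|y\|_Q$ and $e^Ty'=-\xi$. So $(v,y')$ is feasible, and

$$f(v,y)-f(v,y')=2\delta\gamma r^3\xi\,\frac{|g^TQ^{-1}e|}{e^TQ^{-1}e}\ge c_0r^4 .$$

This proves the claim for $k\ge k_3$. It follows for earlier indices because $f(x^{(k)})$ is non-increasing. □

Together the lemmas confine the successful starts.

**Proposition 3.5.** *Let $f$ be given by (5), let $\varepsilon=c_0r^4$, and put $C_1=3\exp(18\kappa)/c_1$. Every $(v,y)\in\mathcal X_\varepsilon(f)$ satisfies $\|y\|>c_1r$ and*

$$\zeta^T(v-p)\le C_1r^{1-\theta/m}\qquad\text{for all admissible }(\zeta,\theta)\text{ with }\theta\le m.\tag{11}$$

*Proof.* Take finitely many step sizes that reach a value below $f^\star+\varepsilon$, and continue with unit steps. By Lemmas 3.3 and 3.4, (8) fails. Hence $\|y\|>c_1r$ and $\exp(mS)\le1/(c_1r)$. Thus $\exp(\theta S)\le c_1^{-1}r^{-\theta/m}$, and Lemma 3.2 gives (11). □

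A feasible multiple of $b$ has $\|y\|=O(r^3)$. For small $r$, the starts along $-b$ allowed in [CD20] therefore fail as well.

### 3.3 Lower bounds

We first treat uniformly random starts on a given ellipsoid.

**Theorem 3.6.** *Let $\mu$ be the uniform distribution on $\mathcal E$.*

1. *Suppose that $n\ge4$ and that $M$ has eigenvalues $\theta<m<m'$. There is $C=C(M)$ such that, for every $\varepsilon>0$, some easy-case instance with $\beta=1$ has $\mu(\mathcal X_\varepsilon(f))\le C\varepsilon^{(1-\theta/m)/4}$.*
2. *Suppose that $n\ge3$ and that the extreme eigenvalues of $M$ are $1$ and $\kappa>1$. There are $\varepsilon,c>0$, depending only on $\kappa$, such that some easy-case instance with $\beta=1$ has $\mu(\mathcal X_\varepsilon(f))\le\exp(-cn)$.*

*Proof.* Work in an eigenbasis of $M$.

For (1.), let $\zeta$ be a unit eigenvector of $N$ for $\theta$, and take $w$ along an eigenvector of $N$ orthogonal to $\zeta$. Both pairs $(\pm\zeta,\theta)$ are admissible, and $\zeta^Tp=0$. Put $r=(\varepsilon/c_0)^{1/4}$. If $r\le r_0$, then (11) places $\mathcal X_\varepsilon(f)$ in the slab $|\zeta^Tv|\le C_1r^{1-\theta/m}$, which gives the bound. Larger $\varepsilon$ are covered by increasing $C$.

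For (2.), take $Q=\mathbf{diag}(1,\kappa)$ and $r=r_0$. A successful start has $\|y\|_Q>c_1r_0$. The vector $Q^{1/2}y$ has density proportional to $(1-\|\cdot\|^2)^{(n-2)/2}$ on the unit disc, so this event has probability $(1-c_1^2r_0^2)^{n/2}$. □

A better distribution could concentrate on the slab in part (1.). Our main result prevents this by choosing $w$ at random.

**Theorem 3.7.** *Let $\kappa>1$ and $0<\alpha<(1-1/\kappa)/4$. For $n\ge6$, put $d=n-4$ if $\kappa>2$, and $d=\lfloor n/2\rfloor-2$ otherwise. There are a constant $C=C(\kappa,\alpha)$ and, for each $n\ge6$, a diagonal matrix $I\preceq M\preceq\kappa I$ with the following property. For every $\varepsilon>0$ and every probability measure $\mu$ on $\mathcal E$, some easy-case instance with $\beta=1$ and $\|b\|\le1$ has*

$$\mu(\mathcal X_\varepsilon(f))\le(C\varepsilon^\alpha)^d .$$

*Proof.* Take $N=\mathbf{diag}(I_{n_1},\ell I_{n_2})$ and $Q=\mathbf{diag}(m,\kappa)$, with $n_1+n_2=n-2$ and $1<\ell<m<\kappa$. Write $v=(v_1,v_2)$, and fix $\tau_1,\tau_2>0$ with $\tau_1^2+\tau_2^2/\ell=1$. We choose these parameters as follows, with $\ell,m,\tau_1,\tau_2$ independent of $n$.

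- If $\kappa\le2$, take $n_1=\lfloor n/2\rfloor-1$ and $1-\ell/m\ge4\alpha$.
- If $\kappa>2$, take $n_2=1$, $\ell>2$ and $1-1/m\ge4\alpha$. Take $\tau_2$ so close to $\sqrt\ell$ that $\tau_2(1-1/\ell)>1/\sqrt\ell$. This is possible because $\ell>2$.

Let $r=(\varepsilon/c_0)^{1/4}$. By increasing $C$, we may assume that $r$ is below any fixed positive threshold depending on $\kappa$ and $\alpha$. Let $f$ be the instance (5) with

$$w=(\tau_1\omega_1,\tau_2\omega_2),$$

where $\omega_1\in\mathbf R^{n_1}$ and $\omega_2\in\mathbf R^{n_2}$ are independent uniform unit vectors. Then $p=(\tau_1\omega_1,\tau_2\omega_2/\ell)$. We apply (11) in two ways.

First take $\zeta=(-\tau_2\omega_1,\tau_1\omega_2)/\|w\|$. The orthogonal vectors $\zeta$ and $w$ span an $N$-invariant plane, and $\zeta^TNw=(\ell-1)\tau_1\tau_2/\|w\|>0$. So $\zeta$ is admissible with some $\theta\le\ell$. Moreover,

$$\|w\|\,\zeta^T(v-p)=\tau_1\tau_2(1-1/\ell)-\tau_2\,\omega_1^Tv_1+\tau_1\,\omega_2^Tv_2 .$$

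By (11), every successful start satisfies

$$\tau_2\|v_1\|+\tau_1\|v_2\|\ge\tau_1\tau_2(1-1/\ell)-\sqrt\kappa\,C_1r^{1-\ell/m}.$$

For small $r$, this gives a constant $c_2=c_2(\kappa,\alpha)>0$ with the following property. If $\kappa\le2$, every successful start has $\|v_i\|\ge c_2$ for some $i$. If $\kappa>2$, it has $\|v_1\|\ge c_2$, because $\|v_2\|\le1/\sqrt\ell$ on $\mathcal E$. These conditions do not involve $\omega_1$ or $\omega_2$.

Now fix $x\in\mathcal E$. If it violates the relevant condition, it is never successful. Otherwise fix an index $i$ as in that condition, and note that $n_i-1\ge d$. Every unit vector $\zeta$ in block $i$ that is orthogonal to $\omega_i$ is admissible, with $\zeta^Tp=0$ and $1-\theta/m\ge4\alpha$. By (11), success therefore requires

$$\sin\angle(v_i,\omega_i)\le\lambda\triangleq C_1r^{4\alpha}/c_2,$$

and we may assume $\lambda\le1$. This sine has density proportional to $u^{n_i-2}(1-u^2)^{-1/2}$ on $[0,1]$. The substitution $u\mapsto\lambda u$ shows that it is at most $\lambda$ with probability at most $\lambda^{n_i-1}$.

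Thus each fixed $x$ is successful with probability at most $\lambda^d\le(C\varepsilon^\alpha)^d$. The set of pairs $(x,w)$ with $x\in\mathcal X_\varepsilon(f)$ is relatively open, hence measurable. By Fubini's theorem, some $w$ satisfies the stated bound. □

**Corollary 3.8.** *On the ellipsoid of Theorem 3.7, consider any random list of $J$ feasible starts chosen independently of $(A,b)$. On some easy-case instance with $\beta=1$, the list meets $\mathcal X_\varepsilon(f)$ with probability at most $J(C\varepsilon^\alpha)^d$. In particular, for every finite set of starts there is such an instance on which all runs stay bounded away from the optimal value.*

*Proof.* Apply Theorem 3.7 to the average of the $J$ marginal laws, and use a union bound. For a fixed finite set, take $\varepsilon$ so small that the bound is below one. □

## 4 An upper bound on the number of restarts

The exponent $1/4$ in Theorem 3.7 cannot be increased, because every start within distance of order $\varepsilon^{1/4}$ of a minimizer is successful. Unlike the local analysis in [JL19], the following estimate has constants that are uniform over $(A,b)$.

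**Lemma 4.1.** *Let $\beta\le1$, and use a constant step $\eta\in(0,1)$. There is $c=c(\kappa,\eta)\in(0,1]$ with the following property. If $0<\varepsilon\le1$ and $\|x^{(0)}-x^\star\|\le c\varepsilon^{1/4}$ for a global minimizer $x^\star$ of (1), then $f(x^{(k)})<f^\star+\varepsilon$ for some $k$.*

*Proof.* By Lemma 2.3, the steps $\Delta$ tend to zero. Every limit point is thus a fixed point of the iteration, and by (2) it is stationary.

Let $z$ be the multiplier of $x^\star$. If $z=0$, then $f$ is convex and every stationary point is optimal. If $z\ge2+\sqrt\kappa$, then a stationary point $\bar x$ with multiplier $\bar z$ satisfies

$$\sqrt\kappa\,\bar z\ge\|\nabla f(\bar x)\|\ge\|\nabla f(x^\star)\|-2\ge z-2\ge\sqrt\kappa .$$

So $A+\bar zM\succeq0$, and $\bar x$ is again optimal. We may therefore assume $0<z<2+\sqrt\kappa$, and then $\|x^\star\|_M=1$.

Put $B=A+zM\succeq0$, $u=x-x^\star$ and $q=1-\|x\|_M^2\ge0$. Then

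$$F\triangleq f(x)-f^\star=(u^TBu+zq)/2.$$

The matrix $W=I-\eta A$ satisfies $(1-\eta)I\preceq W\preceq2I$. With $\nu=\eta z-t$, equation (2) becomes

$$W(x-x^+)=\eta Bu^+-\nu Mx^+.\tag{12}$$

Take the inner product of (12) with $2u^+$. Using $2(u^+)^TMx^+=\|u^+\|_M^2-q^+$ and $tq^+=0$, we get

$$\|u^+\|_W^2\le\|u\|_W^2-\|\Delta\|_W^2-2\eta F^++\nu\|u^+\|_M^2 .\tag{13}$$

Next take the inner product of (12) with $2W^{-1}Mx^+$, and use $\|Bu^+\|^2\le2\|B\|_{\rm op}F^+$. For some $C_2=C_2(\kappa,\eta)$,

$$2\nu\|Mx^+\|_{W^{-1}}^2\le\Gamma\triangleq C_2\eta\sqrt{F^+}+\|\Delta\|_M^2+q-q^+ .\tag{14}$$

We have $\Gamma\ge0$. For $\nu\ge0$ this follows from (14), while $\nu<0$ forces $t>0$ and hence $q^+=0$.

Let $\varrho=c\varepsilon^{1/4}$ and $\Phi=\|u\|_W^2+24\kappa\varrho^2q$. Since $q_0\le2\sqrt\kappa\,\varrho$, we have $\Phi_0\le3\varrho^2$ for small $c$.

Suppose that $F_k\ge\varepsilon$ for all $k$, and consider a step with $\Phi\le3\varrho^2$. As $x^\star$ is a fixed point, $\|u^+\|\le\|Wu\|$. So $\|u^+\|_M^2\le6\kappa\varrho^2\le1/4$ for small $c$. It follows that $\|Mx^+\|_{W^{-1}}^2\ge1/8$, and (14) gives $\nu\le4\Gamma$. The last term of (13) is therefore at most $24\kappa\varrho^2\Gamma$.

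Since $\varrho^2\le c^2\min\{1,\sqrt{F^+}\}$, a small enough $c$ also ensures

$$24\kappa\varrho^2C_2\eta\sqrt{F^+}\le\eta F^+,\qquad 24\kappa\varrho^2\|\Delta\|_M^2\le\|\Delta\|_W^2 .$$

Then (13) yields $\Phi^+\le\Phi-\eta\varepsilon$. By induction this holds at every step, contradicting $\Phi\ge0$. □

**Theorem 4.2.** *Let $\beta\le1$, $\eta\in(0,1)$ and $0<\varepsilon\le1$, and let $c$ be as in Lemma 4.1. From a uniformly random start in $\mathcal E$, PGD with constant step $\eta$ reaches a value below $f^\star+\varepsilon$ with probability at least $(c\varepsilon^{1/4}/2)^n$.*

*Proof.* Put $\lambda=c\varepsilon^{1/4}/2$. The set $x^\star+\lambda(\mathcal E-x^\star)$ lies in $\mathcal E$ and has relative volume $\lambda^n$. Since $\mathcal E$ has diameter at most $2$, Lemma 4.1 applies to each of its points. □

To compare the two bounds, let $J(n,\kappa,\varepsilon)$ be the least $J$ with the following property. On each ellipsoid with $I\preceq M\preceq\kappa I$, some random list of $J$ starts meets $\mathcal X_\varepsilon(f)$ with probability at least $1/2$ for every instance with $\beta=1$. Corollary 3.8 and Theorem 4.2 give the following.

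**Corollary 4.3.** *For $n\ge6$ and $\kappa>2$,*

$$\Big(1-\frac1\kappa\Big)\frac{n-4}4\le\liminf_{\varepsilon\to0}\frac{\log J(n,\kappa,\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log J(n,\kappa,\varepsilon)}{\log(1/\varepsilon)}\le\frac n4 .$$

*For $1<\kappa\le2$, the same holds with $\lfloor n/2\rfloor-2$ in place of $n-4$.*

In contrast, $J(n,1,\varepsilon)\le2$ by [BV18]. We have not determined the exact exponent at a fixed $\kappa>1$. We also do not know whether finitely many starts suffice on every ellipsoid of dimension two or three, or on every ellipsoid of revolution.

## References

[AKSV24] Foivos Alimisis, Daniel Kressner, Nian Shao, and Bart Vandereycken. A preconditioned inverse iteration with an improved convergence guarantee. arXiv:2412.14665, 2024.

[BV18] Amir Beck and Yakov Vaisbourd. Globally solving the trust region subproblem using simple first-order methods. *SIAM Journal on Optimization*, 28(3):1951–1967, 2018.

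[CD20] Yair Carmon and John C. Duchi. First-order methods for nonconvex quadratic minimization. *SIAM Review*, 62(2):395–436, 2020. Numbering as in arXiv:2003.04546.

[CGT00] Andrew R. Conn, Nicholas I. M. Gould, and Philippe L. Toint. *Trust-Region Methods*. SIAM, 2000.

[JL19] Rujun Jiang and Xudong Li. Hölderian error bounds and Kurdyka-Łojasiewicz inequality for the trust region subproblem. arXiv:1911.11955, 2019.

[LPR98] Stefano Lucidi, Laura Palagi, and Massimo Roma. On some properties of quadratic programs with a convex quadratic constraint. *SIAM Journal on Optimization*, 8(1):105–122, 1998.

[Mar94] José Mario Martínez. Local minimizers of quadratic functions on Euclidean balls and spheres. *SIAM Journal on Optimization*, 4(1):159–176, 1994.

[MSA20] Uria Mor, Boris Shustin, and Haim Avron. Solving trust region subproblems using Riemannian optimization. arXiv:2010.07547, 2020.

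[NP18] Mark Nishimura and Reese Pathak. Projected gradient descent efficiently solves the trust region subproblem. Manuscript, 2018.

[SXZ22] Mengmeng Song, Yong Xia, and Jinyang Zheng. On globally solving nonconvex trust region subproblem via projected gradient method. arXiv:2207.05597, 2022.

[TA98] Pham Dinh Tao and Le Thi Hoai An. A D.C. optimization algorithm for solving the trust-region subproblem. *SIAM Journal on Optimization*, 8(2):476–505, 1998.
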